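# Recalculation Schedules That Minimize Regret with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Austhof and Reyzin study when to recalculate a solution using a black box whose expected per-round regret after $t$ data points is $t^{-\varepsilon}$. In expectation, logarithmically many recalculations give optimal regret over $T$ rounds. We ask what the same black box can guarantee with probability $1-\delta$, and we prove matching upper and lower bounds. For $\delta=T^{-2}$, up to logarithmic factors, the optimal regret is $T^{1/(1+\varepsilon)}$ in general, and $T^{(2-\varepsilon)/(2+2\varepsilon)}$ when losses can be evaluated and $\varepsilon>1/2$. Both rates require polynomially many recalculations. As a consequence, an expected excess risk of $1/T$ for any bounded loss can be boosted to $O((\log(1/\delta)/T)^{3/4})$ with high probability by mixing solutions. Classical confidence boosting gives the exponent $1/2$, and we show that $3/4$ is optimal.

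**Keywords:** Recalculation schedules · High-probability regret · Confidence boosting

## 1 Introduction

A learner that rarely changes its solution has to live with each one for a long time. In expectation this costs little. Austhof and Reyzin [3] show that $\log T$ recalculations match recalculating in every round up to a constant factor, and that $\log\log T$ come close. Schedules of similar length appear in work on switching costs [5] and on retraining [10]. Under such a schedule, however, one unlucky recalculation can spoil a constant fraction of all rounds. We ask how much of this risk a better schedule can remove, and how many recalculations that takes.

We use the model of [3]. A **problem** consists of a set of solutions and a known family of instances $(D,r)$. Here $D$ is a distribution on data points and $r(w)\in[0,1]$ is the **per-round regret** of solution $w$. We are given a black box $\mathcal A$, possibly randomized, and an exponent $0<\varepsilon\le1$. On every instance, for independent $x_1,x_2,\ldots\sim D$,

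$$\mathbb E\,r\big(\mathcal A(x_1,\dots,x_t)\big)\le t^{-\varepsilon}\qquad\text{for all }t\ge1. \tag{1}$$

We call the problem **observable** if there is a known loss $\ell(w,x)\in[0,1]$ with $r(w)=\mathbb E_D\,\ell(w,x)-\inf_{w'}\mathbb E_D\,\ell(w',x)$. Solutions can then be compared on held-out data. A **general** problem need not offer this.

A strategy chooses a solution $w_t$ after seeing $x_1,\dots,x_{t-1}$. Its **cumulative regret** is the random variable

$$\mathcal R^T=\sum_{t=1}^T r(w_t),$$

whose expectation is the subject of [3]. It measures the quality of the deployed solutions and excludes the mean-zero noise in their realized losses. A strategy uses **$n$ recalculations** if it changes its solution at most $n$ times. Our strategies also call $\mathcal A$ at most $n$ times and need no knowledge of the family of instances. Our lower bounds allow that knowledge and unlimited calls.

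Let $Q(T,\delta,n)$ be the infimum of all $B$ such that every problem satisfying (1) has a strategy with $n$ recalculations and $\Pr(\mathcal R^T>B)\le\delta$ on every instance. We write $Q(T,\delta)$ when $n$ is unrestricted, and we study these quantities separately for general and for observable problems. Put

$$L=\ln\frac1\delta,\qquad \gamma=\begin{cases}0&\text{general},\\ \min\{\varepsilon,1/2\}&\text{observable},\end{cases}\qquad \rho=\frac{\varepsilon(1+\gamma)}{1+\varepsilon}.$$

Note that $\gamma\le\rho\le\varepsilon$ and $\rho\le 3/4$. Throughout, constants depend only on $\varepsilon$, and $e^{-T}\le\delta\le\delta_0$ for a sufficiently small constant $\delta_0$. Our main result, Theorem 4, shows that for $\varepsilon<1$,

$$Q(T,\delta)=\Theta\left(\min\left\{\frac{T^{1-\varepsilon}}{\delta},\;T^{1-\rho}L^{\rho}\right\}\right). \tag{2}$$

The same holds for $\varepsilon=1$ when $\delta\le1/T$. The theorem also gives the number of recalculations needed. For $\delta=T^{-2}$, up to logarithmic factors, the answers are as follows.

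| Problems | Optimal regret | Recalculations needed |
|---|---|---|
| General | $T^{1/(1+\varepsilon)}$ | $T^{\varepsilon/(1+\varepsilon)}$ |
| Observable, $\varepsilon\le1/2$ | $T^{1-\varepsilon}$ | at most polylogarithmic |
| Observable, $\varepsilon>1/2$ | $T^{(2-\varepsilon)/(2+2\varepsilon)}$ | $T^{(2\varepsilon-1)/(2+2\varepsilon)}$ |

The standard route from expectation to high probability is Schapire's confidence boosting [8], which trains on $O(L)$ disjoint blocks and selects one solution by validation. For bounded losses it gives per-round regret $O((L/T)^{\varepsilon}+\sqrt{L/T})$ [9]. This accounts for the upper bound in the middle row, but it does not go below $\sqrt T$ cumulative regret. Mehta [7] improves the square-root term under a Bernstein condition on the loss. We improve it without such a condition, reaching cumulative regret $T^{1/4}L^{3/4}$ at $\varepsilon=1$. Our method combines validation with averaging over disjoint blocks, a familiar device in distributed estimation [11].

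Particular learners with good expectations are known to have poor tails [1,2,9]. Our lower bounds apply to all learners, so they concern minimax quantiles in the sense of [4,6]. They use black boxes that satisfy (1) on a given family of instances. We make no lower-bound claim for black boxes that satisfy it for every distribution.

## 2 Warm up

The schedules in [3] always give $\mathcal A$ the whole history. For such schedules, Markov's inequality cannot be improved.

**Proposition 1.** *With $O(\log T)$ recalculations, one can guarantee with probability $1-\delta$ a regret of $O(T^{1-\varepsilon}/\delta)$ if $\varepsilon<1$, and $O((\log T)/\delta)$ if $\varepsilon=1$. Conversely, there is an observable problem on which every strategy that starts with a solution of regret $1$, and afterwards deploys only outputs of $\mathcal A$ on prefixes of the data, has regret at least $\min\{T,T^{1-\varepsilon}/(2\delta)\}$ with probability at least $2\delta$.*

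*Proof.* Recalculating at the powers of two, as in [3, Lemma 2], has expected regret at most $1+\sum_{2^i<T}2^{i(1-\varepsilon)}$. Markov's inequality gives the first claim.

For the second, let the solutions be the points of $[0,1]$, let $\ell(w,x)=w$, and let $D$ be uniform on $[0,1]$. Let $\mathcal A(x_1,\dots,x_t)$ equal $\min\{1,t^{-\varepsilon}/(2\delta)\}$ if $x_1\le2\delta$, and $0$ otherwise. Then (1) holds, and the stated regret is incurred whenever $x_1\le2\delta$. □

In this example a single data point corrupts every recalculation. We will therefore train on disjoint blocks and apply the following standard bound.

**Lemma 1.** *If $X_1,\dots,X_k\in[0,\tau]$ are independent with means at most $\mu$, then $\sum_iX_i\le2k\mu+\tau\Lambda$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_iX_i/\tau)\le\exp(2k\mu/\tau)$. Apply Markov's inequality. □

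## 3 Uniform Recalculations on Fresh Blocks

Uniform schedules are wasteful in expectation [3, Sect. 3]. With high probability they will turn out to be optimal for general problems, provided that old data is discarded.

**Proposition 2.** *For a general problem and any $n\ge1$, a uniform schedule with at most $n$ recalculations guarantees, with probability $1-\delta$,*

$$\mathcal R^T=O\left(T^{\frac1{1+\varepsilon}}L^{\frac\varepsilon{1+\varepsilon}}+\frac{TL}{n}\right).$$

*Proof.* Divide the rounds into blocks of length $m=\lceil\max\{T/n,(T/L)^{1/(1+\varepsilon)}\}\rceil$. In each block after the first, deploy the output of $\mathcal A$ on the preceding block alone. There are $k\le T/m\le n$ such outputs. Their regrets are independent, with means at most $m^{-\varepsilon}$. By Lemma 1, with probability $1-\delta$,

$$\mathcal R^T\le m+m(2km^{-\varepsilon}+L)\le2Tm^{-\varepsilon}+2mL.$$

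Substituting $m$ gives the claim. □

The exponent $1/(1+\varepsilon)$ is the one that a single recalculation achieves in expectation [3, Proposition 2].

## 4 Schedules with Validation

We now turn to observable problems. Validation on $t$ points detects any solution whose regret is much worse than its competitors' on the scale $t^{-1/2}$. Sharing the rounds among $k$ independently trained solutions then divides the effect of an undetected failure by $k$. The price is that each solution is trained on only $t/k$ points, so we must balance $(k/t)^\varepsilon$ against $t^{-1/2}/k$.

Given $t\ge2k$ points, run $\mathcal A$ on $k$ disjoint blocks of size $\lfloor t/(2k)\rfloor$. Evaluate the $k$ candidates on the remaining points, of which there are at least $t/2$. The $\lceil k/2\rceil$ candidates with the smallest average loss are the **survivors**.

**Lemma 2.** *Let $\Lambda\ge1$, $k\ge4\Lambda$ and $t\ge2k$. With probability at least $1-(2k+2)e^{-\Lambda}$, the average regret of the survivors is at most*

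$$8\left(\frac{4k}{t}\right)^{\varepsilon}+\frac{4\Lambda^{3/2}}{k\sqrt t}.$$

*Proof.* The regrets $X_1,\dots,X_k$ of the candidates are independent, with means at most $\mu=(4k/t)^\varepsilon$. Set $\tau=8\mu+2\sqrt{\Lambda/t}$, and consider three events.

1. At most $k/4+\Lambda\le k/2$ candidates have $X_i>8\mu$.
2. Every candidate's validation loss is within $\sqrt{\Lambda/t}$ of its expected loss.
3. $\sum_i\min\{X_i,\tau\}\le2k\mu+\tau\Lambda$.

Since $\Pr(X_i>8\mu)\le1/8$, Lemma 1 shows that the first event fails with probability at most $e^{-\Lambda}$. It gives the same bound for the third. By Hoeffding's inequality, the second fails with probability at most $2ke^{-\Lambda}$.

Suppose all three hold. At least $\lceil k/2\rceil$ candidates have regret at most $8\mu$. If a survivor has larger regret, then one of those candidates was discarded, and the second event bounds the survivor's regret by $\tau$. Thus every survivor has regret at most $\tau$. By the third event, their average is at most

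$$4\mu+\frac{2\tau\Lambda}{k}\le8\mu+\frac{4\Lambda^{3/2}}{k\sqrt t}.\qquad\square$$

Our schedule runs in epochs $(t,2t]$ for $t=1,2,4,\ldots<T$, stopping at round $T$. Each epoch has a parameter $k_t$. If $t<2k_t$, we keep the current solution. Otherwise we compute survivors from $x_1,\dots,x_t$ with $k=k_t$, split the epoch into nearly equal intervals, and deploy one survivor in each.

An epoch uses at most $k_t$ calls and $k_t$ changes. No survivor is used for more than $2t/\lceil k_t/2\rceil$ rounds. So on the event of Lemma 2, the regret of the epoch is

$$O\left(\min\left\{t,\;t^{1-\varepsilon}k_t^{\varepsilon}+\frac{\Lambda^{3/2}\sqrt t}{k_t}\right\}\right). \tag{3}$$

This bound also holds trivially when $t<2k_t$. We first recover the classical rate for $\varepsilon\le 1/2$.

**Proposition 3.** *For an observable problem with $\varepsilon\le1/2$, one can guarantee $\mathcal R^T=O(T^{1-\varepsilon}L^\varepsilon)$ with probability $1-\delta$ using $O(\log T\log(T/\delta))$ recalculations.*

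*Proof.* In epoch $t$, use $\Lambda_t=\lceil2\ln(20T/(t\delta))\rceil$ and $k_t=4\Lambda_t$. Lemma 2 fails with probability at most $10e^{-\Lambda_t/2}\le t\delta/(2T)$, and these probabilities sum to at most $\delta$. Since $\varepsilon\le1/2$, bound (3) is $O(t^{1-\varepsilon}\Lambda_t^\varepsilon)$. Its sum over the epochs is $O(T^{1-\varepsilon}L^\varepsilon)$. □

For $\varepsilon>1/2$ it pays to use polynomially many candidates.

**Theorem 1.** *Consider an observable problem with $\varepsilon>1/2$, so that $\rho=3\varepsilon/(2+2\varepsilon)$. Let $\Lambda=\ln(4T/\delta)$ and $n\ge10\Lambda\lceil\log_2T\rceil$. Using $n$ recalculations, one can guarantee, with probability $1-\delta$,*

$$\mathcal R^T=O\left(T^{1-\rho}\Lambda^\rho+\frac{\Lambda^{3/2}\sqrt T}{n}\right).$$

*Proof.* Set

$$\kappa^*=T(\Lambda/T)^{3/(2+2\varepsilon)},\qquad\kappa=\min\{\kappa^*,n/14\},\qquad k_t=\left\lceil\max\{4\Lambda,\kappa(t/T)^{1/4}\}\right\rceil.$$

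Then $\sum_tk_t\le5\Lambda\lceil\log_2T\rceil+7\kappa\le n$. Whenever Lemma 2 is invoked we have $2k_t+2\le2t$, so the total failure probability is at most $4Te^{-\Lambda}=\delta$.

Since $\rho\le\varepsilon$, we have $\min\{t,t^{1-\varepsilon}\Lambda^\varepsilon\}\le t^{1-\rho}\Lambda^\rho$. Hence (3) is

$$O\left(t^{1-\rho}\Lambda^\rho+T^{1-\varepsilon}\kappa^\varepsilon\left(\frac tT\right)^{\varepsilon/4}+\frac{\Lambda^{3/2}\sqrt T}{\kappa}\left(\frac tT\right)^{1/4}\right).$$

Each term grows geometrically over the epochs, so

$$\mathcal R^T=O\left(T^{1-\rho}\Lambda^\rho+T^{1-\varepsilon}\kappa^\varepsilon+\Lambda^{3/2}\sqrt T/\kappa\right).$$

At $\kappa=\kappa^*$ all three terms are equal. The claim follows from $\kappa\le\kappa^*$ and $1/\kappa\le1/\kappa^*+14/n$. □

## 5 Number of Recalculations Required

In this section we assume $\varepsilon>\gamma$. This covers general problems ($\gamma=0$) and observable problems with $\varepsilon>1/2$ ($\gamma=1/2$), and one construction serves for both. Each data point recommends a solution and carries a tag. Smaller tags mark more reliable recommendations.

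Let $\eta=\frac1{100}(L/T)^\gamma$, and let the solutions be $1,\dots,J$. An **assignment** declares each solution either *good*, with regret $0$, or *bad of type $(s,v)$*, with regret $s$. Here $0<s\le\eta$ and $0<v\le1$.

A data point contains a uniformly random solution $j$ and a tag $u\in[0,1]$. If $j$ is good, the tag is uniform. If $j$ has type $(s,v)$, the tag has density

$$f_v(u)=\begin{cases}(1+\varepsilon)(u/v)^\varepsilon&u\le v,\\1&u>v.\end{cases}$$

In the observable case, the data point also contains bits $y_1,\dots,y_J$, independent of each other and of $(j,u)$. The loss of solution $w$ is $y_w$. Its mean is $1/2$ if $w$ is good and $1/2+s$ if $w$ has type $(s,v)$.

The **load** of a bad solution is $1+4sv^{-\varepsilon}$, and good solutions have load $0$. An assignment is **admissible** if its total load is at most $J/2$. The instances of our problem are the admissible assignments.

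**Lemma 3.** *The algorithm that returns the recommendation with the smallest tag satisfies (1) on every admissible assignment.*

*Proof.* At least half of the solutions are good, so the marginal density $g$ of a tag is at least $1/2$. Also $f_v(u)\le2(u/v)^\varepsilon$ for all $u$. Given all the tags, the recommendation attached to a tag $u$ therefore has expected regret

$$\frac1{Jg(u)}\sum_{j\text{ bad}}s_jf_{v_j}(u)\le\frac{4u^\varepsilon}{J}\sum_{j\text{ bad}}s_jv_j^{-\varepsilon}\le\frac{u^\varepsilon}2.$$

The smallest of $t$ tags has mean at most $\int_0^1(1-u/2)^t\,du\le2/t$. By Jensen's inequality, the expected regret is at most $\frac12(2/t)^\varepsilon\le t^{-\varepsilon}$. □

Our lower bounds use a change of measure. Fix any assignment in which $j$ is good. Let $\lambda_j(s,v)$ be the likelihood ratio of the $T$ data points when $j$ alone is changed to type $(s,v)$. It is a product of two independent factors:

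- The **tag factor** is the product of $f_v(u)$ over the tags received by $j$.
- The **bit factor**, present only in the observable case, is the product of $1+2s(2y_j-1)$ over the data points.

**Lemma 4.** *If $j$ is good, then for $0<a<1/\varepsilon$ and $z>0$,*

$$\Pr\big(\lambda_j(s,v)<z\big)\le z^a\exp\left(\frac{Tv}{J(1-a\varepsilon)}+\frac L{400}\right).$$

*Proof.* We bound $\mathbb E\lambda_j^{-a}$ and apply Markov's inequality. In the tag factor, each data point contributes at most

$$1+\frac1J\int_0^v(u/v)^{-a\varepsilon}du=1+\frac v{J(1-a\varepsilon)}.$$

In the observable case $a<2$, and each term $Y$ of the bit factor is uniform on $\{1-2s,1+2s\}$. Thus

$$\mathbb EY^{-a}\le(\mathbb EY^{-2})^{a/2}\le\frac{1+4s^2}{(1-4s^2)^2}\le1+24s^2.$$

In that case $24Ts^2\le24T\eta^2\le L/400$. Multiplying over the data points finishes the proof. □

From now on, $N_j$ denotes the number of rounds in which the strategy uses solution $j$.

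**Theorem 2.** *If $\varepsilon>\gamma$, $\delta\le T^{-2}$ and $n\ge1$, then*

$$Q(T,\delta,n)=\Omega\left(T^{1-\rho}L^\rho+\frac{T^{1-\gamma}L^\gamma}{n}\right).$$

*Proof.* Let $J=\lceil5(T/L)^{\rho-\gamma}\rceil$ and $v=(16\eta/J)^{1/\varepsilon}$. Let $P_0$ be the law of the run when all solutions are good. Let $P_j$ be its law when only $j$ is bad, with type $(\eta,v)$. This assignment has load $1+J/4\le J/2$, so it is admissible. Since $\rho-\gamma=(\varepsilon-\gamma)/(1+\varepsilon)$,

$$\frac{Tv}J\le T(L/T)^{\gamma/\varepsilon}J^{-(1+\varepsilon)/\varepsilon}\le\frac L{25}.$$

Write $\lambda_j=\lambda_j(\eta,v)$, and apply Lemma 4 with $a=1/2$ and $z=\delta^{1/4}/(4J^2)$. It gives $P_0(\lambda_j<z)\le\sqrt z\,e^{L/8}=1/(2J)$. So with $P_0$-probability at least $1/2$, every $\lambda_j$ is at least $z$.

The strategy uses at most $K=\min\{J,n+1\}$ distinct solutions, so some $N_j$ is always at least $T/K$. Therefore

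$$\sum_jP_j(N_j\ge T/K)=\mathbb E_0\sum_j\lambda_j\mathbf 1\{N_j\ge T/K\}\ge z/2,$$

and for some $j$ we have $P_j(\mathcal R^T\ge\eta T/K)\ge\delta^{1/4}/(8J^3)$.

Since $\rho-\gamma\le1/2$, we have $J\le6\sqrt{T/L}$. For $L>144$ this gives $8J^3<T^{3/2}\le\delta^{-3/4}$, so the last probability exceeds $\delta$. Hence $Q(T,\delta,n)\ge\eta T/K$, which is the claimed bound. □

## 6 Lower Bounds at Every Confidence Level

For larger $\delta$, one might hope for a schedule that beats both Markov's inequality and the schedules of Sects. 3 and 4. We show that none exists. A strategy may spread its rounds over any number of solutions, so we prepare a type of bad solution for each scale. Level $i$ will defeat strategies that rely on about $2^i$ solutions.

We continue to assume $\varepsilon>\gamma$. We choose a small constant $c>0$ first and $\delta_0$ afterwards. Set

$$b=c\min\{T^{-\varepsilon}/\delta,\,(L/T)^\rho\},\qquad Z=\delta^{-1/\varepsilon},\qquad v=(576\,b)^{1/\varepsilon}.$$

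Let $J=2^I$ be the least power of two that is at least $\max\{8,2000\,Tv/L\}$. Then

$$v\le1,\qquad J\le Z,\qquad18\,bJ\le\eta. \tag{4}$$

Indeed, $576c\le1$ gives $v\le1$ and $Tv\le Z$, and hence $J\le\max\{8,4000Z/L\}\le Z$. If $J=8$, the last inequality in (4) follows from $\rho\ge\gamma$. Otherwise $J<4000\,Tv/L$, and it follows from

$$bJ=O\big(b^{(1+\varepsilon)/\varepsilon}\,T/L\big)=O\big(c\,(L/T)^\gamma\big).$$

For each level $i=0,\dots,I$, define

$$p_i=\frac1{4(1+\min\{i,I-i\})^2},\qquad s_i=\frac{2^{i+1}b}{p_i}.$$

We have $\sum_ip_i<1$, $I=O(L)$ and $1/p_i=O(L^2)$. Since $2^{-d}(1+d)^2\le9/4$ for integers $d\ge0$, we also have $8b\le s_i\le18bJ\le\eta$.

Call level $i$ **high** if $2^i\ge JZ^{-3/4}$, and **low** otherwise. Put $v_i=v$ at high levels and $v_i=v':=Z^{1/3}/T$ at low levels. If a low level exists, then $J>Z^{3/4}>8$. In that case $Tv>JL/4000\ge Z^{1/3}$, so $v'\le v$.

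Let $\omega_i$ be the load of type $(s_i,v_i)$. We claim that

$$\omega_i\le J/4\ \text{ at all levels},\qquad\omega_i\le\begin{cases}2^i/p_i&i\text{ high},\\76\,s_i(v')^{-\varepsilon}&i\text{ low}.\end{cases} \tag{5}$$

At a high level, $\omega_i=1+2^i/(72p_i)\le1+J/8$, which gives both bounds. At a low level, $4s_i(v')^{-\varepsilon}\ge32bv^{-\varepsilon}=1/18$, which gives the second bound. The first then follows because $bT^\varepsilon\le Z^\varepsilon$ implies

$$s_i(v')^{-\varepsilon}\le2JZ^{-3/4+2\varepsilon/3}/p_i=O(JL^2Z^{-1/12}).$$

Now draw a random assignment. Independently, each solution receives type $(s_i,v_i)$ with probability $\pi_i=p_i/(32\omega_i)$, and is good with the remaining probability $\pi_*>0$. Write $\lambda_{j,i}=\lambda_j(s_i,v_i)$.

**Lemma 5.** *With probability at least $3/4$, every level $i$ and every set $H$ of $2^i$ good solutions satisfy $\pi_i\sum_{j\in H}\lambda_{j,i}\ge4\delta$.*

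*Proof.* Condition on the assignment.

*High levels.* Apply Lemma 4 with $a=0.9/\varepsilon$. As $Tv/J\le L/2000$, each good $j$ satisfies

$$\Pr(\lambda_{j,i}<\delta^{7/8})\le Z^{-0.7875}e^{L/100}\le Z^{-0.77}.$$

The expected number of good $j$ with $\lambda_{j,i}<\delta^{7/8}$ is thus at most $JZ^{-0.77}\le2^iZ^{-0.02}$. Except with probability $O(LZ^{-0.02})$, this number is below $2^{i-1}$ at every high level. Then (5) gives, for every $H$,

$$\pi_i\sum_{j\in H}\lambda_{j,i}\ge\frac{p_i^2}{32\cdot2^i}\,2^{i-1}\delta^{7/8}=\Omega(L^{-4}\delta^{7/8})\ge4\delta.$$

*Low levels.* Let $u_i=p_i2^i/(16T)$. Since $2^i\le Z^{1/4}$, we have $u_i\le v'$. Consider three events.

1. No good solution receives two tags below $v'$. This fails with probability at most $J(Tv'/J)^2\le Z^{-1/12}$.
2. For each low $i$, fewer than $2^{i-1}$ good solutions receive a tag below $u_i$. The expected number is at most $Tu_i$, so this fails with probability at most $\sum_ip_i/8\le1/8$.
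3. In the observable case, the bit factor of $\lambda_{j,i}$ is at least $1/2$ for every good $j$ and low $i$. By (4), $s_i=O(\eta L^2Z^{-3/4})$. The factor therefore has mean $1$ and variance $(1+4s_i^2)^T-1=O(L^5Z^{-3/2})$. By Chebyshev's inequality and a union bound over $O(ZL)$ pairs, this fails with probability $O(L^6Z^{-1/2})$.

On these events, at least half of the members of any $H$ have $\lambda_{j,i}\ge\frac12(u_i/v')^\varepsilon$. By (5),

$$\pi_i\sum_{j\in H}\lambda_{j,i}\ge\frac{p_i\,2^{i-2}u_i^\varepsilon}{32\cdot76\,s_i}=\Omega\left(p_i^3\,2^{i\varepsilon}\,\frac{T^{-\varepsilon}}b\right)=\Omega(\delta/c).$$

The last step uses $p_i\ge1/(4(1+i)^2)$. The implied constant does not depend on $c$, so the bound is at least $4\delta$ for small $c$.

The failure probabilities sum to at most $1/8+o(1)$ as $\delta\to0$, uniformly in $T$. □

**Theorem 3.** *If $\varepsilon>\gamma$, then $Q(T,\delta)\ge bT=c\min\{T^{1-\varepsilon}/\delta,\;T^{1-\rho}L^\rho\}$.*

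*Proof.* Suppose a strategy has $\Pr(\mathcal R^T\ge bT)\le\delta$ on every admissible assignment, and run it on the random assignment. Let $G$ be the event that the total load is at most $J/4$ and $\mathcal R^T<bT$. The expected load is at most $J/32$, so $\Pr(G)\ge7/8-\delta$. Thus $G$ and the event of Lemma 5 hold together with probability at least $1/2$.

Suppose both hold. Every bad solution has regret at least $8b$, so good solutions occupy at least $T/2$ rounds. Sort their counts as $N_{(1)}\ge N_{(2)}\ge\cdots$, padding with zeros. Then $\sum_{i=0}^I2^iN_{(2^i)}\ge T/2$. Since $\sum_ip_i<1$, some level $i$ has $2^iN_{(2^i)}\ge p_iT/2$. In other words, there are $2^i$ good solutions $j$ with $s_iN_j\ge bT$. By Lemma 5,

$$\Sigma:=\sum_{j\text{ good}}\ \sum_{i=0}^I\pi_i\lambda_{j,i}\mathbf 1\{s_iN_j\ge bT\}\ge4\delta.$$

It follows that $\mathbb E[\Sigma\mathbf 1_G]\ge2\delta$.

Let $E_{j,i}$ be the event that all of the following hold:

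- solution $j$ has level $i$, and $s_iN_j\ge bT$;
- the other solutions together contribute less than $bT$ to $\mathcal R^T$;
- the other solutions have total load at most $J/4$.

These events are pairwise disjoint. By (5), each implies that the assignment is admissible, and each implies $\mathcal R^T\ge bT$. Hence $\sum_{j,i}\Pr(E_{j,i})\le\delta$.

On the other hand, the counts $N_1,\dots,N_J$ depend only on the data and the strategy's coins. Changing the type of $j$ from level $i$ to good therefore gives

$$\Pr(E_{j,i})=\frac{\pi_i}{\pi_*}\,\mathbb E\big[\lambda_{j,i}\,\mathbf 1\{j\text{ good},\ s_iN_j\ge bT\}\,\mathbf 1_G\big].$$

Summing yields $\sum_{j,i}\Pr(E_{j,i})\ge\mathbb E[\Sigma\mathbf 1_G]\ge2\delta$, a contradiction. □

The remaining case, $\varepsilon=\gamma$, is simpler.

**Proposition 4.** *For observable problems with $\varepsilon\le1/2$, we have $Q(T,\delta)=\Omega(T^{1-\varepsilon}L^\varepsilon)$.*

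*Proof.* Let $p=L/(4T)$ and $s=p^\varepsilon/2$, and take $J=2^{T+2}$ solutions. Their losses are independent fair bits, except that one unknown solution $g$ has mean loss $1/2-s$. Independently, each data point names $g$ with probability $p$. An algorithm that returns $g$ whenever it has been named has expected regret at most $se^{-pt}\le t^{-\varepsilon}$, so (1) holds.

With probability $(1-p)^T\ge\sqrt\delta$, no data point names $g$. Given this, the data has density at most $2^T$ with respect to fair bits. At most two solutions have $N_j\ge T/2$. Averaging over $g$, the conditional probability that $N_g\ge T/2$ is therefore at most $2\cdot2^T/J=1/2$. So for some $g$ we have $\mathcal R^T\ge sT/2$ with probability at least $\sqrt\delta/2>\delta$. □

We can now collect the bounds.

**Theorem 4.** *The following hold for general and for observable problems.*

*(a) If $\varepsilon<1$, then (2) holds. If $\varepsilon=1$, the lower bound in (2) holds, and the upper bound holds with $(\log T)/\delta$ in place of $1/\delta$.*

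*(b) If $\varepsilon>\gamma$, $\delta\le T^{-2}$ and $n\ge10\ln(4T/\delta)\lceil\log_2T\rceil$, then*

$$\Omega\left(T^{1-\rho}L^\rho+\frac{T^{1-\gamma}L^\gamma}n\right)\le Q(T,\delta,n)\le O\left(T^{1-\rho}L^\rho+\frac{T^{1-\gamma}L^{1+\gamma}}n\right).$$

*Proof.* The lower bounds are Theorems 2 and 3 and Proposition 4. The upper bounds are Propositions 1–3 and Theorem 1, once we replace $\Lambda=\ln(4T/\delta)$ by $L$ in Theorem 1. In that theorem $\rho<\varepsilon$. If $\delta\le T^{-(\varepsilon-\rho)/2}$, which includes case (b), then $\Lambda=O(L)$. Otherwise the bound of Proposition 1 is already $O(T^{1-\rho})$. □

Two logarithmic gaps remain. The terms involving $n$ in (b) differ by a factor of $L$. For $\varepsilon=1$, the bounds in (a) match when $\delta\le1/T$, but may differ by a factor of $\log T$ for larger $\delta$.

Neither gap arises in the batch setting. There a learner sees all $T$ points and outputs a mixture of solutions, whose regret is the mean of $r$ under the mixture.

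**Corollary 1.** *For every $0<\varepsilon\le1$, the smallest regret that a mixture can be guaranteed with probability $1-\delta$, in the worst case over problems satisfying (1), is*

$$\Theta\big(\min\{T^{-\varepsilon}/\delta,\;(L/T)^\rho\}\big).$$

*For observable problems with a convex loss on a convex set of solutions, the same rate is optimal for learners that output a single solution.*

*Proof.* One call to $\mathcal A$ achieves the first term, by Markov's inequality. For the second term in the general case, mix uniformly over the outputs on disjoint blocks of length $\lceil(T/L)^{1/(1+\varepsilon)}\rceil$ and apply Lemma 1.

In the observable case, mix uniformly over the survivors in Lemma 2 with $t=T$. For $\varepsilon\le1/2$, take $k=4\Lambda_T$ as in Proposition 3. For $\varepsilon>1/2$, take $k=\lceil\max\{4\Lambda,\kappa^*\}\rceil$ as in Theorem 1, and replace $\Lambda$ by $L$ as in Theorem 4. If $2k>T$, the bound of Lemma 2 exceeds $1$ and any solution meets it.

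The proofs of Theorem 3 and Proposition 4 use only that the $N_j$ are nonnegative, sum to $T$, and are determined by the data and the learner's coins. They therefore apply with $N_j/T$ as the mixture weights.

For a convex loss, the average of a mixture is at least as good as the mixture. Conversely, a mixture in our observable lower bounds is a single solution for the linear loss $\sum_jw_jy_j$ on the simplex. □

In particular, for bounded losses an expected excess risk of $1/T$ guarantees excess risk of order $\min\{1/(T\delta),(\ln(1/\delta)/T)^{3/4}\}$ with probability $1-\delta$, and in general nothing better.

## References

1. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: The one-inclusion graph algorithm is not always optimal. In: Conference on Learning Theory (2023)
2. Audibert, J.-Y.: Progressive mixture rules are deviation suboptimal. In: Advances in Neural Information Processing Systems 20 (2007)
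3. Austhof, B., Reyzin, L.: A model for optimizing recalculation schedules to minimize regret. In: IWCIA 2024/ISAIM 2024. LNCS, vol. 14494, pp. 1–9. Springer (2024)
4. Carmon, Y., Hinder, O.: The price of adaptivity in stochastic convex optimization. In: Conference on Learning Theory (2024)
5. Cesa-Bianchi, N., Dekel, O., Shamir, O.: Online learning with switching costs and other adaptive adversaries. In: Advances in Neural Information Processing Systems 26 (2013)
6. Ma, T., Verchand, K.A., Samworth, R.J.: High-probability minimax lower bounds. arXiv:2406.13447 (2024)
7. Mehta, N.A.: Fast rates with high probability in exp-concave statistical learning. In: Artificial Intelligence and Statistics (2017). arXiv:1605.01288
8. Schapire, R.E.: The strength of weak learnability. Mach. Learn. **5**, 197–227 (1990)
9. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. **11**, 2635–2670 (2010)
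10. Sima, J., Wu, C., Grama, A., Szpankowski, W.: How to retrain online models optimally with few updates (2026). https://www.cs.purdue.edu/homes/spa/papers/retrain2026.pdf
11. Zhang, Y., Duchi, J.C., Wainwright, M.J.: Communication-efficient algorithms for statistical optimization. J. Mach. Learn. Res. **14**, 3321–3363 (2013)
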